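\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wass}{\mathbf{d}_1}
\DeclareMathOperator{\diver}{div}
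\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}

\title{Small private noise makes first order quasi-stationary\\ Mean Field Games well posed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first order quasi-stationary Mean Field Game couples an ergodic Hamilton-Jacobi equation with a continuity equation. Its solutions need not be unique, and the existence results in the literature require the Aubry set to be a point. We perturb the model by an arbitrarily small private noise: each agent adds a random potential to her own cost and observes the population with a Gaussian error. No diffusion is added to the motion. Consider any Hamiltonian on the torus which is uniformly convex, has locally uniform $C^2$ bounds and is continuous in the distribution, and any bounded initial density. We prove that the perturbed system has exactly one solution with bounded densities, and that this solution is a Lipschitz function of the initial datum. Nothing is assumed on the Aubry sets and no monotonicity is needed. The solution is the limit of the $N$-player model, with an explicit rate, of the discounted approximations and, under a growth condition, of the viscous ones. When the noise vanishes, its limit points solve the unperturbed system in mixed strategies.
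\end{abstract}

\noindent\textit{Keywords:} Mean Field Games, weak KAM theory, $BV$ vector fields, propagation of chaos.\\
\noindent\textit{Mathematics Subject Classification:} 35Q89, 49N80, 37J51, 35Q49, 60K35.

\section{Introduction}

Mean Field Games (MFG), which go back to Lasry and Lions \cite{ll} and to Huang, Malham\'e and Caines \cite{hcm}, describe equilibria in a continuum of agents who anticipate correctly how the population will move. Mouzouni \cite{mou} proposed a model without anticipation (see also \cite{cm}). At each time $t$ an agent freezes the current distribution $m(t)$, solves the corresponding ergodic control problem and applies its optimal feedback. On the flat torus $\T^d$ this leads to the quasi-stationary system
\begin{equation}\label{second}
\left\{
\begin{aligned}
&-\eps\Delta u(t)+\cH(x,Du(t),m(t))=\alpha(t) &&\text{in }\T^d,\ \forall t\in[0,T],\\
&\partial_t m-\eps\Delta m-\diver\big(m\,D_p\cH(x,Du(t),m(t))\big)=0 &&\text{in }(0,T)\times\T^d,
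\end{aligned}
\right.
\end{equation}
with $m(0)=m_0$. For $\eps>0$ and regular couplings, existence, uniqueness and the derivation from a model with $N$ players are established in \cite{mou}.

The deterministic case
\begin{equation}\label{first}
\left\{
\begin{aligned}
&\cH(x,Du(t),m(t))=\alpha(t) &&\text{in }\T^d,\ \forall t\in[0,T],\\
&\partial_t m-\diver\big(m\,D_p\cH(x,Du(t),m(t))\big)=0 &&\text{in }(0,T)\times\T^d
\end{aligned}
\right.
\end{equation}
was considered by Camilli, Marchi and Mendico \cite{cmm}. They obtain a solution under an assumption which forces the Aubry set of each $\cH(\cdot,\cdot,m)$ to be a single point. Hu \cite{hu} treats discounted and contact versions of \eqref{first} and, again for a one-point Aubry set, passes to the vanishing discount limit along subsequences. Neither paper proves uniqueness.

Three obstacles stand in the way of a general theory. First, the ergodic equation may have many solutions, and then uniqueness for \eqref{first} can fail (Example~\ref{ex}). Second, in general no choice of solution is continuous in $m$, including those selected by viscosity \cite{aips} or by discount \cite{dfiz}. When the deepest well of a potential changes, all the agents change destination at once. Third, the drift is only of bounded variation, and its divergence is a measure with a singular part. The shocks of $u$ open regions of vacuum, and Ambrosio's uniqueness theorem \cite{amb} does not apply.

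The purpose of this paper is to show that these obstacles can be overcome, whatever the Aubry sets are, as soon as the agents are not exactly identical and not exactly informed. Each agent draws a potential $V$, once and for all, and adds $\kappa V$ to her Hamiltonian. She also observes the moments $e[m(t)]$ of the distribution with an Ornstein-Uhlenbeck error $\sigma\xi(t)$, and forms from them an estimate $\widehat m(t)$ through a fixed map $\Pi$. The noises of different agents are independent, so the population $m$ remains deterministic. If $\rho$ is the distribution of an agent conditionally on her noise, the system reads
\begin{equation}\label{noisy}
\left\{
\begin{aligned}
(i)\quad&\cH(x,Du(t),\widehat m(t))+\kappa V(x)=\alpha(t),\\
(ii)\quad&\partial_t\rho-\diver\big(\rho\,D_p\cH(x,Du(t),\widehat m(t))\big)=0,\qquad\rho(0)=m_0,\\
(iii)\quad&m(t)=\E[\rho(t)],\qquad\widehat m(t)=\Pi\big(e[m(t)]+\sigma\xi(t)\big).
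\end{aligned}
\right.
\end{equation}
For $\sigma=\kappa=0$ its deterministic solutions are those of \eqref{first}. For positive $\sigma$ and $\kappa$ both equations are still of first order, the feedback is still instantaneous, and $u$ may still have shocks.

We assume that $\cH$ is uniformly convex in $p$, has $C^2$ bounds in $(x,p)$ independent of $m$, and is merely continuous in $m$. We also assume that $m_0$ has a bounded density. For all $\sigma,\kappa\in(0,1]$ we prove the following.
\begin{itemize}
\item System \eqref{noisy} has a unique solution with bounded densities, and $m$ is a Lipschitz function of $m_0$ in $L^1$ (Theorem~\ref{thm:main}).
\item The discounted versions of \eqref{noisy}, and under a growth condition on $D_x\cH$ the viscous ones, converge to this solution. No subsequence is needed, and the limit does not depend on the approximation (Theorem~\ref{thm:select}).
\item The solution is the mean field limit of $N$ myopic players, each following the regular Lagrangian flow of her own feedback. Any $k$ trajectories are independent up to $O(\sqrt{k/N})$ in total variation (Theorem~\ref{thm:N}).
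\end{itemize}
These results concern the perturbed system, and their constants blow up as $\sigma\to0$. Theorem~\ref{thm:zero} describes what remains in the limit. With exact observation, $\sigma=0<\kappa$, solutions still exist. If also $\kappa\to0$, the limit points solve \eqref{first} in mixed strategies, and they solve \eqref{first} itself in the setting of \cite{cmm}.

Each obstacle is handled by a different mechanism. The potential $V$ makes the solution of the ergodic equation almost surely unique, by the convexity argument behind Ma\~n\'e's genericity theorem \cite{man}. For the second obstacle we do not look for any modulus of continuity of the Peierls barrier or of $Du$. The curve $m$ is Lipschitz in time, so it lies in the Cameron-Martin space of the observation error. Hence the \emph{law} of what an agent sees is a Lipschitz function of $m$ in total variation, however irregular her reaction is. For the third obstacle we prove a renormalization property for $BV$ fields in the presence of vacuum. It relies on a kernel which measures the distance across a shock by the mass lying between two points.

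The use of small private perturbations comes from game theory: see Harsanyi \cite{har} for random payoffs, Carlsson and van Damme \cite{cvd} for noisy observations, and \cite{hs} for best response dynamics with finitely many actions. For forward-backward MFG, Delarue \cite{del} restores uniqueness by an infinite-dimensional common noise. Girsanov and entropy methods for mean field limits with bounded interactions are developed in \cite{jw,lac}, and we follow them in the proof of Theorem~\ref{thm:N}. Here the irregular drift acts on the position, which carries no noise, and we apply these methods to the observed signal. As for the continuity equation, the drift is one-sided Lipschitz when $\cH=|p|^2/2-F$, a case studied in \cite{bjm,ls}. For general $BV$ fields and densities bounded away from zero, renormalization is the theorem of Bianchini and Bonicatto \cite{bb}, who derive it from a general theory of Lagrangian representations. We need densities which vanish, and we give a direct proof.

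The plan is the following. Section~\ref{sec:HJ} deals with the ergodic equation and Section~\ref{sec:CE} with the continuity equation. In Section~\ref{sec:main} we prove that \eqref{noisy} is well posed. Section~\ref{sec:lim} contains the three limit theorems.

\section{The ergodic Hamilton-Jacobi equation}\label{sec:HJ}

We write $\cP(\T^d)$ for the compact space of probability measures on $\T^d$, with the Kantorovich-Rubinstein distance $\Wass$. The following assumption is in force throughout.
\begin{itemize}
\item[({\bf H})] $\cH:\T^d\times\R^d\times\cP(\T^d)\to\R$ is continuous, and of class $C^2$ in $(x,p)$. For every $R>0$, its derivatives in $(x,p)$ up to order two are bounded on $\T^d\times B_R\times\cP(\T^d)$. Moreover $D^2_p\cH\ge c_H^{-1}I$ for some $c_H>0$.
\end{itemize}
By the Arzel\`a-Ascoli theorem, $D_p\cH$ is continuous in all its variables. Whenever a viscosity $\eps>0$ is present, and only then, we also assume
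\begin{itemize}
\item[({\bf H}$'$)] $|D_x\cH(x,p,m)|\le c_H(1+|p|^2)$.
\end{itemize}
The letter $C$ denotes constants which depend only on $d$, on $T$ and on the bounds in these assumptions.

Let $\cW$ be the closed unit ball of $C^2(\T^d)$. For $\eps,\lambda\in[0,1]$, $m\in\cP(\T^d)$ and $W\in\cW$, let $\cS_{\eps,\lambda}(m,W)$ be the set of viscosity solutions, for some $\alpha\in\R$, of
\begin{equation}\label{HJ}
-\eps\Delta u+\lambda u+\cH(x,Du,m)+W(x)=\alpha\quad\text{in }\T^d,\qquad u(0)=0.
\end{equation}
If $\lambda>0$, then $u-\alpha/\lambda$ solves the usual discounted equation. We write $\cS=\cS_{0,0}$, and we set $Du(x)=0$ where $u$ is not differentiable.

Let $\cL$ be the Legendre transform of $\cH$ in $p$. By weak KAM theory \cite{Fa}, for $\eps=\lambda=0$ the constant $\alpha=\alpha(m,W)$ is unique, and it is $1$-Lipschitz in $W$ for the uniform norm. Every $u\in\cS(m,W)$ satisfies
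\begin{equation}\label{dom}
u(\gamma(0))-u(\gamma(-\tau))\le\int_{-\tau}^0\big[\cL(\gamma,\dot\gamma,m)-W(\gamma)+\alpha(m,W)\big]\,ds
\end{equation}
for all Lipschitz curves $\gamma$ and all $\tau>0$. For each $x$ there is a \emph{calibrated} curve $\gamma:(-\infty,0]\to\T^d$, with $\gamma(0)=x$, for which equality holds for every $\tau$.

\begin{proposition}\label{prop:HJ}
There is a constant $K$, independent of $\eps,\lambda,m,W$, such that the following hold.
\begin{itemize}
\item[(i)] $\cS_{\eps,\lambda}(m,W)$ is nonempty, and it is a singleton if $(\eps,\lambda)\ne(0,0)$.
\item[(ii)] Every $u\in\cS_{\eps,\lambda}(m,W)$ satisfies $|Du|\le K$ and $D^2u\le KI$. The field $b=-D_p\cH(x,Du,m)$ satisfies
\begin{equation}\label{field}
|b|\le K,\qquad |Db|(\T^d)\le K,\qquad \diver b\ge-K.
\end{equation}
\item[(iii)] Let $(\eps_j,\lambda_j,m_j,W_j)\to(\eps,\lambda,m,W)$, the potentials converging uniformly, and let $u_j\in\cS_{\eps_j,\lambda_j}(m_j,W_j)$. Along a subsequence, $u_j\to u\in\cS_{\eps,\lambda}(m,W)$ uniformly and $Du_j\to Du$ a.e.
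\end{itemize}
\end{proposition}

\begin{proof}
These facts are classical \cite{cs,Fa,tran}, and we only check that the constant in (ii) is uniform. The maximum principle gives $|\alpha-\lambda u|\le C$.

If $\eps=0$, coercivity bounds $Du$, hence also the speed of optimal curves. Comparing an optimal curve $\gamma$ on $[-1,0]$ with $\gamma(s)\pm(1+s)h$ gives $u(x+h)+u(x-h)-2u(x)\le C|h|^2$.

If $\eps>0$, we use Bernstein's method. At a maximum point of $|Du|^2$, assumption ({\bf H}$'$) gives $\eps|D^2u|^2\le C(1+|Du|^3)$. On the other hand $d\,\eps|D^2u|^2\ge(\eps\Delta u)^2\ge C^{-1}|Du|^4-C$. Thus $|Du|\le C$. Differentiating \eqref{HJ} twice in a unit direction $\ell$, at a maximum point of $u_{\ell\ell}$ we find $c_H^{-1}|Du_\ell|^2\le C(1+|Du_\ell|)$. Thus $u_{\ell\ell}\le C$.

Now let $u_\delta$ be a mollification of $u$. The matrix $CI-D^2u_\delta$ is nonnegative and its trace has integral $dC$, so $D^2u_\delta$ is bounded in $L^1$. The Jacobian of $-D_p\cH(x,Du_\delta,m)$ is $-D_p^2\cH\,D^2u_\delta$ plus a bounded matrix. It is therefore bounded in $L^1$, and its trace is bounded from below. Letting $\delta\to0$ gives \eqref{field}.
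\end{proof}

We fix, once and for all, smooth functions $(e_n)_{n\in\N}$ whose span is dense in $C(\T^d)$ and such that $\sum_n\|e_n\|_{C^2}\le1$. Suitable multiples of the trigonometric monomials will do. The \emph{type} of an agent is a point $a$ of $Q=[-1,1]^\N$, which we endow with the product $\pi$ of the uniform laws. We set
\[
V_a=\sum_n a_ne_n\in\cW .
\]
The next result is a measure-theoretic form of a theorem of Ma\~n\'e \cite{man}.

\begin{proposition}\label{prop:mane}
Let $\kappa\in(0,1]$. The set
\[
G=\{(m,a)\in\cP(\T^d)\times Q:\ \cS(m,\kappa V_a)\text{ is a singleton}\}
\]
is Borel. For every $m$, we have $(m,a)\in G$ for $\pi$-a.e.\ $a$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:HJ}(iii) the diameter of $\cS(m,\kappa V_a)$ is upper semicontinuous, so $G$ is Borel. Fix $m$. The function $a\mapsto\alpha(m,\kappa V_a)$ is Lipschitz in each $a_n$. By Fubini's theorem, all its partial derivatives exist at $\pi$-a.e.\ $a\in(-1,1)^\N$. Fix such a point, put $W=\kappa V_a$, and take $u,v\in\cS(m,W)$.

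Let $\gamma$ be calibrated for $v$ and end at a maximum point of $u-v$. By \eqref{dom} for $u$, the whole curve lies in the set where $u-v$ is maximal. This set therefore carries any limit point $\mu$ of $\tau^{-1}\int_{-\tau}^0\delta_{\gamma(s)}\,ds$ as $\tau\to\infty$. Write \eqref{dom} along $\gamma$ for a solution with potential $W+h\kappa e_n$, where $|h|$ is small. Subtracting the equality for $v$ and dividing by $\tau$, we obtain in the limit
\[
\alpha(m,W+h\kappa e_n)\ge\alpha(m,W)+h\kappa\int e_n\,d\mu .
\]
Hence $\kappa\int e_n\,d\mu=\partial_{a_n}\alpha$ for every $n$, and these identities determine $\mu$. Exchanging $u$ and $v$, we see that the same measure is carried by the set where $u-v$ is minimal. So $u-v$ is constant, and it vanishes at $0$.
\end{proof}

\section{The continuity equation}\label{sec:CE}

The drifts that we shall meet satisfy \eqref{field} at each time, but they are only measurable in time. Uniqueness will follow from the next statement, in which nothing is assumed on $\diver b$.

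\begin{proposition}\label{prop:renorm}
Let $I$ be a bounded open interval, and let $b$ be a bounded vector field in $L^1(I;BV(\T^d;\R^d))$. Let $\rho,f\in L^\infty(I\times\T^d)$, with $|f|\le\rho$, be distributional solutions of
\[
\partial_tw+\diver(wb)=0 .
\]
Then $f^2/\rho$, set equal to $0$ on $\{\rho=0\}$, is also a solution.
\end{proposition}

For $\rho$ bounded away from zero this is due to Bianchini and Bonicatto \cite{bb}. The proof below starts from the fact that in dimension one the mass between two trajectories is conserved (see e.g.\ \cite{gus}). We then optimize over linear changes of variables, as in \cite{amb}, by means of Alberti's theorem \cite{alb}: the density of the singular part of the derivative of a $BV$ map, with respect to its total variation, has rank one almost everywhere.

\begin{proof}
We assume $\rho\le1$ and lift all functions to $\R^d$. Periodicity will not be used. Write $x=(x_1,x')$ and $b=(b_1,b')$, and let $B'_r$ denote balls of $\R^{d-1}$. We regard the spatial derivative $Db=\nabla b\,dx\,dt+D^sb$ as a measure on $I\times\R^d$. For a matrix $A$, let $A^\flat$ be $A$ with its $(1,1)$ entry replaced by zero.

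Let $g$ be a component of $b$, and let $s,\tilde s\in\R^d$. The quotient
\[
q_r(t,x)=r^{-1}\big(g(t,x+rs)-g(t,x+r\tilde s)\big)
\]
is an average of small translates of the measure $(s-\tilde s)\cdot Dg$. Hence, for $\theta\in C_c(I\times\R^d)$,
\begin{align}
\limsup_{r\to0}\int|\theta|\,|q_r|\,dx\,dt&\le\int|\theta|\,d|(s-\tilde s)\cdot Dg|,\label{quot1}\\
\limsup_{r\to0}\int|\theta|\,\big|q_r-(s-\tilde s)\cdot\nabla g\big|\,dx\,dt&\le|s-\tilde s|\int|\theta|\,d|D^sg|.\label{quot2}
\end{align}
The integrals on the left are bounded for $r\le1$ and $s,\tilde s$ in bounded sets. So these inequalities may be integrated in $s$ and $\tilde s$.

\medskip
\noindent\emph{Step 1: the kernel.} Fix nonnegative functions $\psi,\zeta\in C_c^\infty(-1,1)$, $\chi\in C_c^\infty(B_1')$ and $\tilde\chi\in C_c^\infty(B'_4)$ such that
\[
\int\psi=\int\chi=1,\qquad\zeta\le\zeta(0)=1,\qquad\tilde\chi\ge1\text{ on }B_3',
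\]
and put $c_0=\int\tilde\chi$. If $d=1$, the primed variables are absent and $\chi=\tilde\chi=c_0=1$. The signed mass of a tube of width $r$ between $x$ and $y$ is
\[
M(t,x,y)=\int_{x_1}^{y_1}\!\!\int\rho(t,z)\,\tilde\chi\Big(\frac{z'-x'}{r}\Big)\,dz'\,dz_1 .
\]
Let $\cD=\partial_t+b(t,x)\cdot D_x+b(t,y)\cdot D_y$. The equation for $\rho$ expresses the distribution $\partial_tM$ as the flux through the two ends and the side of the tube, which is locally bounded. So $M$ is locally Lipschitz in $(t,x,y)$. Omitting $t$ and the argument of $\tilde\chi$, we have a.e.
\begin{equation}\label{DM}
\begin{aligned}
\cD M={}&\int\rho(y_1,z')\,\tilde\chi\,\big[b_1(y)-b_1(y_1,z')\big]\,dz'
-\int\rho(x_1,z')\,\tilde\chi\,\big[b_1(x)-b_1(x_1,z')\big]\,dz'\\
&+\frac1r\int_{x_1}^{y_1}\!\!\int\rho(z)\,D\tilde\chi\cdot\big[b'(z)-b'(x)\big]\,dz'\,dz_1 .
\end{aligned}
\end{equation}
The point is that no increment of $b_1$ in the direction $x_1$ occurs here.

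For $\Lambda\ge1$ we set
\[
\Phi(t,x,y)=\frac1{r^d}\,\psi\Big(\frac{M}{r^d}\Big)\,\chi\Big(\frac{y'-x'}{r}\Big)\,\zeta\Big(\frac{y_1-x_1}{\Lambda r}\Big),
\]
and, for a number $\varrho\ge0$,
\[
\phi_\varrho(s)=\psi(c_0\varrho s_1)\,\chi(s')\,\zeta(s_1/\Lambda),\qquad g_\Lambda(\varrho)=\int_{\R^d}\phi_\varrho(s)\,ds .
\]
By continuity of translations, $r^{-d}M(t,x,x+rs)\to c_0\rho(t,x)s_1$ in $L^1_{loc}$ as $r\to0$. Hence $\int f(t,y)\Phi\,dy\to f\,g_\Lambda(\rho)$ in $L^1_{loc}$. The product $f(t,x)f(t,y)$ solves the continuity equation in $\R^{2d}$ with field $(b(t,x),b(t,y))$. We test it with the Lipschitz function $\theta(t,x)\Phi$, where $\theta\in C_c^\infty(I\times\R^d)$. It follows that the distribution
\[
\nu_\Lambda=\partial_t\big(f^2g_\Lambda(\rho)\big)+\diver\big(f^2g_\Lambda(\rho)\,b\big)
\]
satisfies
\begin{equation}\label{defect}
\langle\nu_\Lambda,\theta\rangle=\lim_{r\to0}\int\theta(t,x)f(t,x)f(t,y)\,\cD\Phi\;dy\,dx\,dt .
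\end{equation}

\medskip
\noindent\emph{Step 2: an anisotropic bound.} We claim that $\nu_\Lambda$ is a measure and that
\begin{equation}\label{aniso}
|\nu_\Lambda|\le C_\Lambda\,|(Db)^\flat|+\frac C\Lambda\,|D_1b_1|,
\end{equation}
where $C$ depends only on $d$, and $C_\Lambda$ only on $d$ and $\Lambda$.

Consider first the terms of $\cD\Phi$ in which $\cD$ falls on $\psi$ or on $\chi$. By \eqref{DM} they contain only increments of $b'$, and increments of $b_1$ in the directions $x'$. After rescaling $y-x$ and $z-x$ by $r$, inequality \eqref{quot1} bounds their contribution to \eqref{defect} by $C_\Lambda\int|\theta|\,d|(Db)^\flat|$.

The remaining term is at most $C\Lambda^{-1}r^{-d-1}|b_1(y)-b_1(x)|$, and it vanishes unless
\begin{equation}\label{supp}
|M|\le r^d,\qquad|y'-x'|<r,\qquad|y_1-x_1|<\Lambda r .
\end{equation}
Let $\Sigma_{x,y}=[x_1,y_1]\times B'_r(x')$, where $[x_1,y_1]$ is the segment with these endpoints in either order. We pass from $x$ to $y$ through $(x_1,z')$ and $(y_1,z')$ and average over $z'\in B_r'(x')$. For a.e.\ $(t,x,y)$ this gives
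\begin{align*}
|b_1(y)-b_1(x)|\le{}&\frac C{r^{d-1}}\int_{B'_r(x')}\big(|b_1(y)-b_1(y_1,z')|+|b_1(x)-b_1(x_1,z')|\big)\,dz'\\
&+\frac C{r^{d-1}}\,|D_1b_1(t)|(\Sigma_{x,y}).
\end{align*}
The integral is again controlled by $|(Db)^\flat|$. For the last term, fix $t$ and $p\in\R^d$, and consider
\[
E_p=\Big\{z\in\R\times B'_{2r}(p'):\ \int_{[p_1,z_1]\times B'_{2r}(p')}\rho(t,\cdot)\le r^d\Big\}.
\]
On each side of $p_1$ this set is a cylinder of mass at most $r^d$, so $\int_{E_p}\rho(t,\cdot)\le2r^d$. Suppose that \eqref{supp} holds and that $p\in\Sigma_{x,y}$. Then $x',y'\in B'_{2r}(p')\subset B'_{3r}(x')$. Since $\tilde\chi\ge1$ on $B_3'$ and $|M|\le r^d$, both $x$ and $y$ belong to $E_p$.

Let $\theta_r(t,p)$ be the maximum of $|\theta(t,\cdot)|$ on the closed ball of center $p$ and radius $(\Lambda+1)r$. By $|f|\le\rho$ and Fubini's theorem, the last term contributes to \eqref{defect} at most
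\[
\frac{C}{\Lambda r^{2d}}\int\theta_r(t,p)\Big(\int_{E_p}\rho(t,\cdot)\Big)^2d|D_1b_1|(t,p)\le\frac{4C}{\Lambda}\int\theta_r\,d|D_1b_1| .
\]
Letting $r\to0$ proves \eqref{aniso}.

\medskip
\noindent\emph{Step 3: the singular part.} Let $S$ be an invertible matrix. The functions $\rho(t,S^{-1}x)$ and $f(t,S^{-1}x)$ satisfy our assumptions with the field $Sb(t,S^{-1}x)$. We apply \eqref{aniso} to them and change variables back. Writing $Db=P|Db|$, we get
\[
|\nu_\Lambda|\le\Big(C_\Lambda\big|(SPS^{-1})^\flat\big|+\frac C\Lambda\big|(SPS^{-1})_{11}\big|\Big)|Db| .
\]
The measure $\nu_\Lambda$ does not depend on $S$, so we may take the pointwise infimum over a countable dense set of matrices $S$. By Alberti's theorem, $P$ has rank one $|D^sb|$-a.e. If $\tr P\neq0$, then $P$ is similar to ${\rm diag}(\tr P,0,\dots,0)$. If $\tr P=0$, then $P$ is nilpotent, hence similar to arbitrarily small matrices. So the singular part of $\nu_\Lambda$ is bounded by $C\Lambda^{-1}|D^sb|$.

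\medskip
\noindent\emph{Step 4: the absolutely continuous part.} The function $\cD\Phi$ is linear in the increments of $b$. We replace each increment by that of the linear map $A=\nabla b(t,x)$. By \eqref{quot2}, this changes the limit in \eqref{defect} by at most $C_\Lambda\int|\theta|\,d|D^sb|$.

After the replacement, put $y=x+rs$ and let $r\to0$. All the translates of $\rho$ and $f$ converge boundedly and locally in measure to $\varrho=\rho(t,x)$ and to $f(t,x)$. From \eqref{DM}, with an integration by parts in its last term,
\[
r^{-d}\cD M\to c_0\varrho\,\big[(As)_1-s_1\tr A\big],\qquad
r^d\cD\Phi\to As\cdot D_s\phi_\varrho-(\tr A)\,\varrho\,\partial_\varrho\phi_\varrho .
\]
The integral in $s$ of the last expression is $-k_\Lambda'(\varrho)\tr A$, where
\[
k_\Lambda(\varrho)=\varrho\,g_\Lambda(\varrho)=\frac1{c_0}\int\psi(\tau)\,\zeta\Big(\frac{\tau}{c_0\varrho\Lambda}\Big)\,d\tau\qquad(\varrho>0).
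\]
By dominated convergence, the absolutely continuous part of $\nu_\Lambda$ has density $-f^2k_\Lambda'(\rho)\tr\nabla b$. Since $\varrho^2|k'_\Lambda(\varrho)|\le C/\Lambda$ and $|f|\le\rho$, this density is bounded by $C\Lambda^{-1}|\nabla b|$.

Steps 3 and 4 give $|\nu_\Lambda|\le C\Lambda^{-1}|Db|$. As $\Lambda\to\infty$, $f^2g_\Lambda(\rho)$ converges boundedly to $f^2/(c_0\rho)$, and the conclusion follows.
\end{proof}

Let $\cB$ be the set of Borel fields on $[0,T]\times\T^d$ which satisfy \eqref{field} at every time. For $b\in\cB$, the mollifications $b_\delta$ in the space variable also belong to $\cB$. Bounded solutions are always taken weakly$^*$ continuous in time.

\begin{proposition}\label{prop:CE}
Let $b\in\cB$, $\eps\in[0,1]$ and $0\le\rho_0\in L^\infty(\T^d)$. The problem
\begin{equation}\label{CE}
\partial_t\rho-\eps\Delta\rho+\diver(\rho b)=0,\qquad\rho(0)=\rho_0,
\end{equation}
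has a unique bounded nonnegative solution. Moreover:
\begin{itemize}
\item[(i)] $\rho(t)$ depends only on the restriction of $b$ to $[0,t]$, and $\|\rho(t)\|_\infty\le e^{Kt}\|\rho_0\|_\infty$. The map $\rho_0\mapsto\rho(t)$ is $1$-Lipschitz in $L^1$.
\item[(ii)] If $\eps_j\to\eps$, and $b_j\to b$ in $L^1$ with $b_j\in\cB$, then $\rho_j(t)\to\rho(t)$ weakly$^*$ in $L^\infty$, uniformly in $t$.
\item[(iii)] Let $\eps=0$. The flows of $b_\delta$ converge in measure, as maps from $\T^d$ to $C([0,T];\T^d)$, to a map $X$, called the regular Lagrangian flow of $b$. For a.e.\ $x$, the curve $X(\cdot,x)$ is an integral curve of $b$ starting at $x$. Moreover $\rho(t)=X(t,\cdot)\#\rho_0$.
\end{itemize}
\end{proposition}

\begin{proof}
For $\eps>0$ uniqueness is classical, since $b$ is bounded. Let $\eps=0$, and let $\rho_1,\rho_2$ be two solutions. For $t<0$ extend them by $\rho_0$, and extend $b$ by $0$. By Proposition~\ref{prop:renorm} with $\rho=\rho_1+\rho_2$ and $f=\rho_1-\rho_2$, the integral $\int f^2/\rho\,dx$ is constant in time. It vanishes for $t<0$, so $\rho_1=\rho_2$.

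For the fields $b_\delta$, the solution operator is linear and preserves sign and mass. It obeys the $L^\infty$ bound in (i), because $\diver b_\delta\ge-K$. Solutions with this bound are equicontinuous in time for the weak$^*$ topology, and strong convergence of the fields allows us to pass to the limit in \eqref{CE}. Together with uniqueness, this proves existence, (i) and (ii).

Statement (iii) follows from uniqueness by the argument of \cite{amb,ac}, which we recall. Let $x$ be uniformly distributed. The laws of the trajectories of $b_\delta$ starting at $x$ are tight, and their time marginals are at most $e^{KT}$. So any limit point $\eta$ obeys the same bound and is concentrated on integral curves of $b$.

Suppose that the conditional laws $\eta_x$, given the initial point, are not a.e.\ Dirac masses. Then there are a time $t$ and disjoint Borel sets $E_1,E_2$ such that the functions $c_i(x)=\eta_x(\gamma(t)\in E_i)$ are both positive on a set of positive measure. Weight $\eta$ by $\mathbf 1_{\{\gamma(t)\in E_i\}}\min(c_1,c_2)/c_i$, the functions being evaluated at $\gamma(0)$. This gives two different bounded nonnegative solutions with the same initial datum, a contradiction.

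The argument also applies to the average of two limit points. Hence there is only one limit point, and it is induced by a map $X$. This implies convergence in measure. Finally $X(t,\cdot)\#\rho_0$ is a bounded nonnegative solution, so it equals $\rho(t)$.
\end{proof}

\section{The quasi-stationary system with private noise: existence and uniqueness of solutions}\label{sec:main}

The moments of $m\in\cP(\T^d)$ form the sequence $e[m]=(\int e_n\,dm)_n\in\ell^2$. The map $m\mapsto e[m]$ is continuous and injective, hence a homeomorphism onto its image. We fix a map $\Pi:\R^\N\to\cP(\T^d)$, continuous for the product topology, such that
\[
\Pi(e[m])=m\qquad\text{for all }m\in\cP(\T^d).
\]
For instance, $\Pi(z)$ may be the minimizer of
\[
m\mapsto\sum_n\Big(\sqrt{1+(z_n-e[m]_n)^2}-\sqrt{1+z_n^2}\Big),
\]
a function which is continuous in $(z,m)$ and strictly convex in $m$.

The noise of the representative agent is defined on a probability space $(\Omega,\cF,\bP)$. It consists of a type $a$ with law $\pi$ and, independently, of a sequence $\xi=(\xi_n)_n$ of independent stationary Ornstein-Uhlenbeck processes,
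\[
d\xi_n=-\xi_n\,dt+\sqrt2\,dB_n,\qquad\xi_n(0)\sim\mathcal N(0,1).
\]
We treat \eqref{noisy} together with its viscous and discounted versions:
\begin{equation}\label{sys}
\left\{
\begin{aligned}
(i)\quad&-\eps\Delta u(t)+\lambda u(t)+\cH(x,Du(t),\widehat m(t))+\kappa V_a(x)=\alpha(t),\\
(ii)\quad&\partial_t\rho-\eps\Delta\rho-\diver\big(\rho\,D_p\cH(x,Du(t),\widehat m(t))\big)=0,\qquad\rho(0)=m_0,\\
(iii)\quad&m(t)=\E[\rho(t)],\qquad\widehat m(t)=\Pi\big(e[m(t)]+\sigma\xi(t)\big).
\end{aligned}
\right.
\end{equation}

\begin{definition}\label{def}
A solution of \eqref{sys} consists of a measurable map $u:\Omega\times[0,T]\to C(\T^d)$, a random curve $\rho\in C([0,T];\cP(\T^d))$ and the deterministic curve $m=\E[\rho]$, such that almost surely:
\begin{itemize}
\item $u(t)\in\cS_{\eps,\lambda}(\widehat m(t),\kappa V_a)$ for every $t\in[0,T]$;
\item $\rho$ has a density in $L^\infty((0,T)\times\T^d)$ and solves (ii) in the sense of distributions.
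\end{itemize}
\end{definition}

\begin{remark}\em
The definition imposes no selection rule. An agent may use any solution of her ergodic equation, and may change it arbitrarily in time. We do not even require $u$ or $\rho$ to be adapted to the noise.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\sigma,\kappa\in(0,1]$ and $\eps,\lambda\in[0,1]$. Assume {\bf (H)}, assume {\bf (H$'$)} if $\eps>0$, and assume
\begin{itemize}
\item[{\bf (IC)}] $m_0\in\cP(\T^d)$ has a density in $L^\infty(\T^d)$.
\end{itemize}
Then \eqref{sys} has a solution $(u,\rho,m)$. It is unique: two solutions have the same $m$, almost surely the same $\rho$ and, for each $t$, almost surely the same $u(t)$. Moreover:
\begin{itemize}
\item[i)] $\|\rho(t)\|_\infty\le e^{Kt}\|m_0\|_\infty$ a.s., and the same bound holds for $m(t)$. If $\eps=0$, then $\Wass(m(t),m(s))\le K|t-s|$.
\item[ii)] $u(t)$ is Lipschitz and semiconcave with constant $K$, and $t\mapsto Du(t)$ is continuous with values in $L^2(\Omega\times\T^d)$.
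\item[iii)] If $\widetilde m$ corresponds to another datum $\widetilde m_0$ satisfying {\bf (IC)}, then
\[
\sup_{t\in[0,T]}\|m(t)-\widetilde m(t)\|_{L^1}\le e^{C/\sigma^2}\,\|m_0-\widetilde m_0\|_{L^1}.
\]
\end{itemize}
The constant $C$ does not depend on $\sigma,\kappa,\eps,\lambda$, on the initial data, or on the modulus of continuity of $\cH$ in $m$.
\end{theorem}

The following examples show the range of the assumptions.

\begin{example}\label{ex}\em
\textit{(i)} The Hamiltonian $\cH=|p|^2/2-F(x,m)$ is admissible whenever $F$ is continuous and bounded in $C^2$ with respect to $x$. The minimum points of $F(\cdot,m)$ may be many, and may move, appear or disappear as $m$ varies.

\smallskip
\textit{(ii)} The same is true of $\cH=|p|^2/2+g(x,m)\cdot p$, for any vector field $g$ with this regularity. Its Aubry set contains the support of every invariant measure of $g(\cdot,m)$, so it can carry chaotic dynamics.

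\smallskip
\textit{(iii)} The condition $\kappa>0$ cannot be dropped. Take $d=1$, $\eps=\lambda=\kappa=0$, $m_0\equiv1$ and $\cH=(p^2-\sin^22\pi x)/2$. Both functions $\pm(1-\cos2\pi x)/2\pi$ solve the ergodic equation. Their drifts $\mp\sin2\pi x$ produce different curves $m$, for every $\sigma\geq0$.
\end{example}

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first one describes the response of an agent to a given signal. By Proposition~\ref{prop:HJ} and the Kuratowski-Ryll-Nardzewski theorem, there is a Borel selection $U(m,a)\in\cS_{\eps,\lambda}(m,\kappa V_a)$. Let $\cZ=C([0,T];\R^\N)$. For $(a,z)\in Q\times\cZ$ we define the field
\[
b^{a,z}(t,x)=-D_p\cH\big(x,\,DU(\Pi z(t),a)(x),\,\Pi z(t)\big),
\]
which belongs to $\cB$. Let $\rho^{a,z}$ be the solution of \eqref{CE} with this field and with datum $m_0$. We define $J=(J_n)_n$ by
\[
J_n(t,a,z)=\int_{\T^d}\big(\eps\Delta e_n+De_n\cdot b^{a,z}(t,x)\big)\,\rho^{a,z}(t,x)\,dx .
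\]

\begin{lemma}\label{lem:resp}
The maps $\rho^{a,z}(t)$ and $J(t,a,z)$ are Borel, and they depend on $z$ only through its restriction to $[0,t]$. Moreover
\begin{equation}\label{J}
|J|_{\ell^2}\le C,\qquad e[\rho^{a,z}(t)]=e[m_0]+\int_0^tJ(s,a,z)\,ds .
\end{equation}
A curve $m\in C([0,T];\cP(\T^d))$ is part of a solution of \eqref{sys} if and only if
\begin{equation}\label{fix}
m(t)=\E\big[\rho^{a,Z}(t)\big]\quad\text{for all }t,\qquad\text{where }Z=e[m]+\sigma\xi .
\end{equation}
In every such solution $\rho=\rho^{a,Z}$ a.s.\ and, for each $t$, $u(t)=U(\widehat m(t),a)$ a.s.
\end{lemma}

\begin{proof}
The field $b^{a,z}(t,x)$ is Borel in all its variables. So the first assertion follows from Proposition~\ref{prop:CE}(i)--(ii). Formula \eqref{J} is the weak form of \eqref{CE}, together with the bound $|J_n|\le C\|e_n\|_{C^2}$.

If \eqref{fix} holds, then $u(t)=U(\Pi Z(t),a)$ and $\rho=\rho^{a,Z}$ form a solution. Conversely, let $(u,\rho,m)$ be a solution. Since $m$ is deterministic, $\widehat m(t)$ is independent of $a$. By Propositions~\ref{prop:HJ}(i) and \ref{prop:mane}, for each $t$ the set $\cS_{\eps,\lambda}(\widehat m(t),\kappa V_a)$ is a.s.\ a singleton. Hence $u(t)=U(\widehat m(t),a)$ a.s. By Fubini's theorem, almost surely the drift in \eqref{sys}(ii) equals $b^{a,Z}$ for a.e.\ $t$. Proposition~\ref{prop:CE} then gives $\rho=\rho^{a,Z}$, and \eqref{fix} follows.
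\end{proof}

The second lemma replaces the continuous dependence estimates of the second order theory. For $h\in H^1(0,T;\ell^2)$ we set
\[
\|h\|_t^2=|h(0)|^2+\frac12\int_0^t|\dot h+h|^2\,ds,
\]
and we note that $\|h\|_t^2\le C\big(|h(0)|^2+\int_0^t|\dot h|^2ds\big)$.

\begin{lemma}\label{lem:CM}
Let $F$ be a Borel map from $Q\times\cZ$ to the unit ball of a separable Hilbert space. Suppose that $F$ depends on $z$ only through its restriction to $[0,t]$. Then, for all $q,\tilde q\in H^1(0,T;\ell^2)$,
\[
\big|\E F(a,q+\sigma\xi)-\E F(a,\tilde q+\sigma\xi)\big|\le\sigma^{-1}\|q-\tilde q\|_t .
\]
\end{lemma}

\begin{proof}
Let $h=q-\tilde q$. Adding $h/\sigma$ to $\xi$ amounts to adding $h(0)/\sigma$ to $\xi(0)$ and the drift $(\dot h+h)/(\sigma\sqrt2)$ to $B=(B_n)_n$. By the Cameron-Martin formula, the laws of $\xi+h/\sigma$ and of $\xi$ on $[0,t]$ are equivalent, with relative entropy $\|h\|_t^2/(2\sigma^2)$. Since $a$ is independent of $\xi$, the claim follows from Pinsker's inequality.
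\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We take as unknown the time derivative of the moments. For $v\in L^2(0,T;\ell^2)$ we set
\[
q^v(t)=e[m_0]+\int_0^tv\,ds,\qquad\Psi(v)(t)=\E\,J(t,a,q^v+\sigma\xi).
\]
If $m$ satisfies \eqref{fix}, then \eqref{J} shows that $e[m]=q^v$ for a fixed point $v$ of $\Psi$. Conversely, let $v=\Psi(v)$. The curve $m(t)=\E[\rho^{a,q^v+\sigma\xi}(t)]$ has moments $q^v$, by \eqref{J}, and so it satisfies \eqref{fix}. Thus the solutions of \eqref{fix} correspond one to one to the fixed points of $\Psi$.

By Lemmas~\ref{lem:resp} and \ref{lem:CM}, there is a constant $C_1$ such that
\[
|\Psi(v)(t)-\Psi(\tilde v)(t)|^2\le\frac{C_1}{\sigma^2}\int_0^t|v-\tilde v|^2\,ds .
\]
Let $\beta=4C_1/\sigma^2$ and $\|v\|_*^2=\int_0^Te^{-\beta t}|v|^2dt$. Multiplying by $e^{-\beta t}$ and integrating, we obtain
\begin{equation}\label{contr}
\|\Psi(v)-\Psi(\tilde v)\|_*\le\tfrac12\|v-\tilde v\|_* .
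\end{equation}
So $\Psi$ has exactly one fixed point, and Lemma~\ref{lem:resp} gives existence and uniqueness.

Property i) follows from Proposition~\ref{prop:CE} and $|b^{a,z}|\le K$. The bounds in ii) are those of Proposition~\ref{prop:HJ}. For fixed $t$, almost surely $\widehat m$ is continuous and $\cS_{\eps,\lambda}(\widehat m(t),\kappa V_a)$ is a singleton. By Proposition~\ref{prop:HJ}(iii), $Du(s)\to Du(t)$ in $L^2(\T^d)$ a.s.\ as $s\to t$. Dominated convergence completes the proof of ii).

For iii), we mark with a tilde the objects associated with $\widetilde m_0$, and we put $\delta=\|m_0-\widetilde m_0\|_{L^1}$. We have $|e[m_0]-e[\widetilde m_0]|\le\delta$. By Proposition~\ref{prop:CE}(i), $\|\rho^{a,z}(t)-\tilde\rho^{a,z}(t)\|_{L^1}\le\delta$, and so $|J-\widetilde J|\le C\delta$. Lemma~\ref{lem:CM} then gives $|\Psi(v)-\widetilde\Psi(v)|\le C\delta/\sigma$ for every $v$. By \eqref{contr}, the two fixed points satisfy $\|v-\tilde v\|_*\le C\delta/\sigma$. Hence
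\[
\|e[m]-e[\widetilde m]\|_T\le e^{C/\sigma^2}\delta .
\]
Finally we apply Lemma~\ref{lem:CM} to $F=\int\varphi\,\rho^{a,z}(t)\,dx$, with $\varphi$ continuous and $|\varphi|\le1$. We find
\[
\|m(t)-\widetilde m(t)\|_{L^1}\le\delta+\sigma^{-1}\|e[m]-e[\widetilde m]\|_T ,
\]
which proves iii) after enlarging $C$.
\end{proof}

\section{The quasi-stationary system with private noise: limit problems}\label{sec:lim}

In this section ({\bf H}) and ({\bf IC}) are in force. Unless otherwise stated, $\sigma,\kappa\in(0,1]$ are fixed, and $(u,\rho,m)$ is the solution of the first order system \eqref{noisy}, that is, of \eqref{sys} with $\eps=\lambda=0$. We write $Z=e[m]+\sigma\xi$. We begin with the selection problem.

\begin{theorem}\label{thm:select}
Let $(\eps_j,\lambda_j)\to(0,0)$, and assume {\bf (H$'$)} unless $\eps_j\equiv0$. Let $(u_j,\rho_j,m_j)$ be the corresponding solutions of \eqref{sys}. Then $m_j\to m$, and a.s.\ $\rho_j\to\rho$, in $C([0,T];\cP(\T^d))$. For every $t$, $Du_j(t)\to Du(t)$ in $L^2(\Omega\times\T^d)$.
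\end{theorem}

\begin{proof}
We give an index $j$ to the objects of Section~\ref{sec:main} with parameters $(\eps_j,\lambda_j)$. Let $v$ and $v_j$ be the fixed points of $\Psi$ and $\Psi_j$. For each $t$ we have $(\Pi Z(t),a)\in G$ a.s. By Proposition~\ref{prop:HJ}(iii), this implies $b_j^{a,Z}(t)\to b^{a,Z}(t)$ in $L^1(\T^d)$ a.s. By Fubini's theorem, $b_j^{a,Z}\to b^{a,Z}$ in $L^1((0,T)\times\T^d)$ a.s. Proposition~\ref{prop:CE}(ii) now shows that, for each $t$, the integrands defining $\Psi_j(v)(t)$ converge a.s.\ to $J(t,a,Z)$. Thus $\Psi_j(v)\to\Psi(v)=v$ in $L^2$. Since \eqref{contr} is uniform in $j$,
\[
\|v_j-v\|_*\le2\|\Psi_j(v)-v\|_*\to0 .
\]
Hence $e[m_j]\to e[m]$ uniformly. It follows that $m_j\to m$ uniformly and that $\widehat m_j(t)\to\widehat m(t)$. A second application of Propositions~\ref{prop:HJ}(iii) and \ref{prop:CE}(ii) gives the convergence of $Du_j(t)$ and of $\rho_j$.
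\end{proof}

We turn to the model with $N$ players, where $\eps=\lambda=0$. By Proposition~\ref{prop:CE}(iii), the flow of $b^{a,z}$ is a limit in measure of flows which are Borel in $(x,a,z)$ and non-anticipative in $z$. So it has a version $\bX(x,a,z)$ which is jointly Borel. We may take its values to be $K$-Lipschitz curves starting at $x$.

Let $X_0$ have law $m_0$ and be independent of $(a,\xi)$. A \emph{weak solution of the $N$-player model} consists of a filtered probability space, of independent copies $(X_0^i,a^i,\xi^i)_{i\le N}$ of $(X_0,a,\xi)$, and of adapted processes $X^i$ such that
\begin{equation}\label{Ngame}
X^i=\bX(X_0^i,a^i,Z^i),\qquad Z^i=e[m^N]+\sigma\xi^i,\qquad m^N(t)=\frac1N\sum_{j=1}^N\delta_{X^j(t)} .
\end{equation}
As usual, $X_0^i,a^i,\xi^i(0)$ are $\cF_0$-measurable, and the processes $B^i$ driving the $\xi^i$ are Brownian motions of the filtration. The corresponding trajectory in the limit system is $\bar X=\bX(X_0,a,Z)$. Note that $\bar X(t)$ has law $m(t)$.

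\begin{theorem}\label{thm:N}
System \eqref{Ngame} has a weak solution. Its law is unique, and does not depend on the selection $U$ or on the version $\bX$. Almost surely, for every $i$ and a.e.\ $t$, the set $\cS(\Pi Z^i(t),\kappa V_{a^i})$ has a single element $u^i(t)$, and
\begin{equation}\label{ode}
\dot X^i(t)=-D_p\cH\big(X^i(t),Du^i(t,X^i(t)),\Pi Z^i(t)\big).
\end{equation}
Moreover, for $1\le k\le N$,
\begin{gather}
\big\|{\rm Law}(X^1,\dots,X^k)-{\rm Law}(\bar X)^{\otimes k}\big\|_{TV}\le e^{C/\sigma^2}\sqrt{k/N},\label{chaos}\\
\sup_{t\in[0,T]}\E\,\Wass(m^N(t),m(t))\le Cr_N+e^{C/\sigma^2}N^{-1/2}.\label{emp}
\end{gather}
Here $r_N=N^{-1/2}$ if $d=1$, $r_N=N^{-1/2}\log(1+N)$ if $d=2$, and $r_N=N^{-1/d}$ if $d\ge3$.
\end{theorem}

\begin{proof}
Let $\bar\bP$ be the law of $N$ independent copies $(X_0^i,a^i,Z^i)$ of $(X_0,a,Z)$, on the canonical space with its augmented filtration. Under $\bar\bP$ the processes $\bar\xi^i=(Z^i-e[m])/\sigma$ are copies of $\xi$, driven by Brownian motions $\bar B^i$. We set
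\[
X^i=\bX(X_0^i,a^i,Z^i),\qquad h=e[m^N]-e[m].
\]
The process $h$ is adapted, $h$ and $\dot h$ are bounded in $\ell^2$ by $C$, and $h(0)$ is a function of the initial positions. Therefore
\[
\cE_t=\exp\Big(\frac1\sigma\sum_{i=1}^N\Big[\langle h(0),\bar\xi^i(0)\rangle+\frac1{\sqrt2}\int_0^t\langle\dot h+h,d\bar B^i\rangle\Big]-\frac{N}{2\sigma^2}\|h\|_t^2\Big)
\]
is a positive martingale with mean one. Let $\bP^N=\cE_T\bar\bP$.

\medskip
\noindent\emph{Existence and uniqueness.} We apply the Cameron-Martin formula at time $0$, conditionally on the positions and the types, and then Girsanov's theorem. Under $\bP^N$ the triples $(X_0^i,a^i,\xi^i)$, with $\xi^i=\bar\xi^i-h/\sigma$, are independent copies of $(X_0,a,\xi)$. Since $Z^i=e[m^N]+\sigma\xi^i$, we have a weak solution.

Conversely, take any weak solution. Its process $h=e[m^N]-e[m]$ has the properties listed above. So the same change of measure, with $(-h,\xi^i)$ in place of $(h,\bar\xi^i)$, produces an equivalent probability under which $(X_0^i,a^i,Z^i)_i$ has law $\bar\bP$. The density of the original probability with respect to the new one is $\cE_T$. By \eqref{Ngame}, this is a fixed functional of $(X_0^i,a^i,Z^i)_i$. Hence the law of the solution is $\bP^N$.

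Changing $U$ or $\bX$ modifies the $X^i$ only on a $\bar\bP$-null set. The uniqueness of $u^i(t)$ and equation \eqref{ode} hold $\bar\bP$-a.s., by Propositions~\ref{prop:mane} and \ref{prop:CE}(iii). They therefore hold $\bP^N$-a.s.

\medskip
\noindent\emph{Convergence.} The entropy of $\bP^N$ relative to $\bar\bP$ on $\cF_t$ is
\begin{equation}\label{ent}
R(t)=\E^N[\log\cE_t]=\frac N{2\sigma^2}\,\E^N\|h\|_t^2 .
\end{equation}
Let $Y$ be either $h(0)$ or, for a.e.\ $t$, the $\cF_t$-measurable vector $\dot h(t)+h(t)$. Under $\bar\bP$, $Y$ is the average of $N$ independent centered vectors bounded by $C$. Thus $\bar\E|Y|\le CN^{-1/2}$, and the bounded differences inequality gives $\bar\E\exp(N|Y|^2/C)\le2$ for $C$ large enough.

We now use the entropy inequality $\E^NF\le R(t)+\log\bar\E e^F$, valid for bounded $\cF_t$-measurable $F$. It gives
\[
N\,\E^N|\dot h(t)+h(t)|^2\le C(1+R(t)).
\]
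Also $N\,\E^N|h(0)|^2\le C$, because the initial positions have the same law under both measures. By \eqref{ent},
\[
R(t)\le\frac C{\sigma^2}\Big(1+\int_0^tR(s)\,ds\Big).
\]
Gronwall's lemma yields $R(T)\le e^{C/\sigma^2}$, for every $N$.

Relative entropy with respect to a product measure is superadditive, and $\bP^N$ is exchangeable. So the relative entropy of $k$ players is at most $R(T)/\lfloor N/k\rfloor\le2kR(T)/N$. Pinsker's inequality gives \eqref{chaos}.

Finally, let $D=\Wass(m^N(t),m(t))$. For independent samples $\bar\E D\le Cr_N$, see \cite{fg}. The bounded differences inequality gives $\log\bar\E\exp(\sqrt N(D-\bar\E D))\le C$. The entropy inequality with $F=\sqrt N(D-\bar\E D)$ proves \eqref{emp}.
\end{proof}

It remains to remove the noise. Let $D^+$ denote the superdifferential. The velocities available to an unperturbed agent at $x$ form the compact set
\[
\Gamma(x,m)=\big\{-D_p\cH(x,p,m):\ p\in D^+u(x),\ u\in\cS(m,0)\big\}.
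\]
We say that $m$ solves \eqref{first} \emph{in mixed strategies} if $m(0)=m_0$ and $\partial_tm+\diver(mw)=0$, where $w(t,x)$ lies in the convex hull of $\Gamma(x,m(t))$ for $m(t)\,dt$-a.e.\ $(t,x)$.

\begin{theorem}\label{thm:zero}
Let $(u_j,\rho_j,m_j)$ solve \eqref{noisy} with parameters $\sigma_j,\kappa_j\in(0,1]$, where $\sigma_j\to0$. Then $(m_j)$ is relatively compact in $C([0,T];\cP(\T^d))$. Let $m$ be any limit point.
\begin{itemize}
\item[i)] If $\kappa_j\equiv\kappa>0$, then $m$ is part of a solution of \eqref{noisy} with $\sigma=0$.
\item[ii)] If $\kappa_j\to0$, then $m$ has a bounded density and solves \eqref{first} in mixed strategies. If in addition $\cS(m(t),0)$ is a singleton for every $t$, which is the case under the assumption on the Aubry sets made in \cite{cmm}, then $m$ solves \eqref{first}.
\end{itemize}
\end{theorem}

\begin{proof}
Compactness and the $L^\infty$ bound follow from Theorem~\ref{thm:main}\,i). Assume $m_j\to m$. Since $\Pi$ is continuous, almost surely $\widehat m_j\to m$ uniformly in time. Let $b_j$ be the random drift of $\rho_j$.

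In case i), almost surely $(m(t),a)\in G$ for a.e.\ $t$. Thus $b_j\to b^{a,e[m]}$ in $L^1$, and $\rho_j\to\rho^{a,e[m]}$ by Proposition~\ref{prop:CE}(ii). Taking expectations gives \eqref{fix} with $\sigma=0$, and hence a solution.

In case ii), we have $|\E[\rho_jb_j]|\le Km_j$. Along a subsequence, $\E[\rho_jb_j]$ converges weakly$^*$ to $mw$ for some $|w|\le K$, and $\partial_tm+\diver(mw)=0$. Fix $\ell\in\mathbb Q^d$ and put
\[
s(t,x)=\max\{\ell\cdot y:\ y\in\Gamma(x,m(t))\}.
\]
Superdifferentials are closed under uniform limits of uniformly semiconcave functions. With Proposition~\ref{prop:HJ}(iii), this has two consequences. First, $s$ is upper semicontinuous. Second, if $\varphi>s$ is continuous on $[0,T]\times\T^d$, then almost surely $\ell\cdot b_j\le\varphi$ a.e.\ for all large $j$. For continuous $\theta\ge0$, dominated convergence gives
\[
\iint\theta\,m\,(\ell\cdot w-\varphi)\,dx\,dt=\lim_j\E\iint\theta\,\rho_j\,(\ell\cdot b_j-\varphi)\,dx\,dt\le0 .
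\]
Letting $\varphi$ decrease to $s$, we obtain $\ell\cdot w\le s$ for $m(t)\,dt$-a.e.\ $(t,x)$ and all $\ell\in\mathbb Q^d$. So $w$ lies in the convex hull of $\Gamma$.

If $\cS(m(t),0)=\{u(t)\}$, then for a.e.\ $x$ the set $\Gamma(x,m(t))$ reduces to $-D_p\cH(x,Du(t),m(t))$, and we obtain \eqref{first}. This applies when the Aubry set is a point, because weak KAM solutions are determined by their values on that set \cite{Fa}.
\end{proof}

\begin{remark}\em
The constants in \eqref{emp} do not depend on $\kappa$. Let $\sigma_N,\kappa_N\to0$ with $\sigma_N^2\log N\to\infty$. Then the right-hand side of \eqref{emp} tends to zero, and the empirical measures approach the set of solutions described in Theorem~\ref{thm:zero}\,ii). In the setting of \cite{cmm}, this derives \eqref{first} from a model with finitely many players, up to subsequences. We do not claim that the limits in Theorem~\ref{thm:zero} are unique. In particular, we do not know whether heterogeneity alone, with $\sigma=0<\kappa$, ensures uniqueness when $\cH$ is smooth in $m$.
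\end{remark}

\end{document}
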